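# Learning to Defend Against Quantal Response Attackers of Any Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated security game in which a defender spreads limited resources over $n$ targets. In each round an attacker picks one target according to a logit quantal response with unknown utility functions, and the defender sees only that choice. Existing guarantees deteriorate with the smallest attack probability, which can be exponentially small in the attacker's rationality $\lambda$. We give an algorithm whose regret depends on $\lambda$ only polylogarithmically. Over $T$ rounds its regret is $\widetilde O(\sqrt{nT}+n^3)$ for affine utilities. It is $\widetilde O(n^{1/3}T^{2/3}+n^3)$ for nonparametric decreasing utilities whose slopes vary by a bounded factor. We prove lower bounds of $\Omega(\sqrt{nT})$ and $\Omega(n^{1/3}T^{2/3})$, and we show that a term growing with $\log\lambda$ is unavoidable.

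## 1 INTRODUCTION

Stackelberg security games are a standard model for scheduling patrols and inspections. A defender commits to a probability of covering each target, and an attacker responds. Human attackers do not always choose their best option, so their behavior is commonly described by a logit quantal response (McKelvey and Palfrey, 1995; Yang et al., 2012; Nguyen et al., 2013). The attacker's utilities are rarely known and must be learned from past attacks.

The theory of this problem covers two extremes. An exactly rational attacker can be learned by search. A very noisy attacker visits every target often, so the utilities can be estimated by regression. Between these extremes the responses are too noisy for exact search, while some attack probabilities are as small as $e^{-\Theta(\lambda)}$. The known statistical guarantees pay for the inverse of these probabilities.

We ask for **the optimal regret when the attacker's rationality may lie anywhere in this range**. We determine it, up to logarithmic factors and a lower-order term, for both affine and nonparametric utilities.

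### 1.1 Overview of Our Algorithm

The utility of a target can range over an interval of length about $\lambda$. We show that only a window of logarithmic length matters to the defender. The algorithm locates this window with cutting planes and a tournament, and discretizes it.

It then eliminates suboptimal strategies in phases. Each phase first learns the non-negligible attack probabilities of all surviving strategies up to a constant factor. These give plug-in Fisher information matrices, which determine the strategies to play next.

Unlike an assortment problem, a security game has no outside option of fixed weight against which to measure the targets. We instead regress on the logarithms of suitably randomized attack times. This regression is exactly linear and unbiased, and the unknown normalizing constants cancel. Its error can be controlled one pair of targets at a time, which saves a factor $\sqrt n$ over a confidence ellipsoid.

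### 1.2 Our Contributions

To our knowledge, these are the first regret bounds for quantal response security games that are polylogarithmic in the rationality, and the first that are tight in $n$ and $T$.

- *Parametric utilities:* If each utility lies in a known $D$-dimensional space, the regret is $\widetilde O(\sqrt{nDT})$ plus lower-order terms (Theorem 4.1).
- *Nonparametric utilities:* Under a slope condition alone, the regret is $\widetilde O(n^{1/3}T^{2/3})$ plus a lower-order term (Theorem 4.2).
- *Lower bounds:* The rates $\sqrt{nT}$ and $n^{1/3}T^{2/3}$ cannot be improved, and the dependence on $\lambda$ cannot be removed entirely (Theorem 4.4).

**Remark 1.1.** The bounds match up to logarithms for $T\ge n^5$ in the affine case and for $T\ge n^4$ in the nonparametric case. We treat the slope ratio $G$ of Assumption 2.2 as a constant and do not claim that our polynomial dependence on it is optimal. The results are statistical: the algorithm searches over exponentially many strategies.

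### 1.3 Related Works

| Work | Attacker | Utilities | Guarantee | Dependence on $\lambda$ |
|---|---|---|---|---|
| Haghtalab et al. (2022) | best response | nonparametric | logarithmic regret | not applicable |
| Haghtalab et al. (2016) | quantal | polynomial or Lipschitz | estimation | through $1/q_{\min}$ |
| Wu et al. (2022) | quantal | linear | estimation | through $1/q_{\min}$ |
| Chen et al. (2023) | quantal | given function class | $\sqrt T$ regret | exponential constants |
| **Theorems 4.1, 4.4** | quantal | affine | $\widetilde\Theta(\sqrt{nT})$ | polylogarithmic |
| **Theorems 4.2, 4.4** | quantal | nonparametric | $\widetilde\Theta(n^{1/3}T^{2/3})$ | polylogarithmic |

*Table 1: $q_{\min}$ is the smallest attack probability under the sampled strategies. Lower-order terms are omitted from our rows.*

**Learning Against Rational Attackers.** Letchford et al. (2009), Blum et al. (2014) and Peng et al. (2019) learn optimal commitments from best responses. Haghtalab et al. (2022) obtain nearly optimal query complexity for security games under two-sided slope bounds. They use centroid cuts and the fact that the optimal defense minimizes the attacker's best utility. Our localization step adapts their cuts. Against a quantal attacker, that minimizer is in general not optimal.

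**Learning Against Quantal Attackers.** Sinha et al. (2016) prove PAC bounds for predicting attacks. Haghtalab et al. (2016) study the separable utility model used here and estimate the utilities from a few strategies. For Lipschitz utilities, their sample size is exponential in the inverse accuracy. Wu et al. (2022) estimate follower payoffs in general Stackelberg games. For episodic leader–follower games, Chen et al. (2023) prove regret bounds, and Zhang (2026) studies minimax regret and adaptation to unknown rationality. Our bounds rely on the monotone, separable structure of security games, which general games lack.

**Logit Bandits.** Agrawal et al. (2019) obtain $\widetilde O(\sqrt{nT})$ regret for assortment selection by measuring every item against an outside option. In $d$-dimensional models, Fisher information removes the inverse choice probability from the leading $d\sqrt T$ term, although it remains in a second term (Faury et al., 2020; Lee and Oh, 2024). Erginbas et al. (2025) treat continuous prices by using a pilot estimate to approximate the Fisher information within a constant factor. Mason et al. (2022) combine a warm-up with experimental design for binary outcomes. We use the same plug-in principle, with a pilot that estimates only probabilities above a floor. Our regression is related to the weighted least squares estimator of Hendrickx et al. (2020) for pairwise comparisons.

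## 2 PROBLEM DEFINITION

**Notation:** We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $A\asymp B$ when $cB\le A\le CB$. The pseudoinverse of a matrix $V$ is $V^\dagger$, and $\|v\|^2_{V^\dagger}=v^\top V^\dagger v$.

There are $n\ge2$ targets and $T\ge2$ rounds. A strategy is a vector $x\in\mathcal X\subseteq[0,1]^n$ of coverage probabilities. The known set $\mathcal X$ is compact and convex, with nonempty interior. It is also downward closed: if $x\in\mathcal X$ and $0\le x'\le x$, then $x'\in\mathcal X$. The basic example is $\{x\in[0,1]^n:\sum_i x_i\le m\}$.

If target $i$ is attacked, the defender receives $r_i(x_i)$. Each $r_i:[0,1]\to[0,1]$ is known, nondecreasing and 1-Lipschitz.

**Assumption 2.1 (Quantal response).** There are unknown functions $u_i:[0,1]\to\mathbb R$ such that, given the past and the current strategy $x$, target $i$ is attacked with probability
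$$q_i(x)=\frac{w_i(x_i)}{Z(x)},\qquad w_i=e^{u_i},\qquad Z(x)=\sum_{j}w_j(x_j).$$

**Assumption 2.2 (Slopes).** There are known $G\ge1$ and $\lambda\ge0$, and unknown $\lambda_i\in[0,\lambda]$, such that for all $y<y'$,
$$\lambda_i(y'-y)\le u_i(y)-u_i(y')\le G(1+\lambda_i)(y'-y).$$

The rationality parameter is absorbed into $u_i$, and the levels $u_i(0)$ are unrestricted. The assumption covers three common cases:

- The classical and subjective-utility quantal response models have affine $u_i$, so $G=1$.
- If $u_i$ is any positive multiple of a function with slopes in $[-K,-1/K]$, as in Haghtalab et al. (2022), then $G=K^2$.
- Every nonincreasing $G$-Lipschitz function qualifies with $\lambda_i=0$.

In round $t$ the defender chooses $x_t\in\mathcal X$ and observes the attacked target. The expected payoff and the regret are
$$F(x)=\sum_i q_i(x)r_i(x_i),\qquad \mathcal R_T=TF^*-\mathbb E\sum_{t=1}^TF(x_t),$$
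where $F^*=\max_{\mathcal X}F$. We put $L=\log(nGT(2+\lambda))>2$. The notation $\widetilde O$ hides fixed powers of $L$.

## 3 STRUCTURE OF NEAR-OPTIMAL COVERAGE

Let $x^{\min}$ minimize $Z$ over $\mathcal X$. Write $Z^*=Z(x^{\min})$ and $z^*=\log Z^*$. Only utilities close to $z^*$ matter.

**Proposition 3.1 (Utility window).** There is $x^\circ\in\mathcal X$ with $F(x^\circ)\ge F^*-4/T$ such that, for every $i$,
$$u_i(x_i^\circ)\le z^*+L,\qquad\text{and}\qquad u_i(x^\circ_i)\ge z^*-L\ \text{ unless }x_i^\circ=0.$$

*Proof.* We use the following observation twice. Suppose two strategies each give probability at least $1-1/T$ to a set $S$ and induce the same conditional law on $S$. If the second covers every target in $S$ at least as much as the first, its payoff is smaller by at most $2/T$.

Let $x$ be optimal. If $Z(x)\le nTZ^*$, put $x'=x$. Otherwise let
$$\Delta=\log\frac{Z(x)}{nTZ^*}>0,\qquad S=\{i:q_i(x)\ge 1/(nT)\}.$$
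For $i\in S$ we have $u_i(x_i)-\Delta\ge z^*\ge u_i(x_i^{\min})$. By continuity, some $x_i'\in[x_i,x_i^{\min}]$ satisfies $u_i(x'_i)=u_i(x_i)-\Delta$. For $i\notin S$, put $x_i'=x^{\min}_i$.

Then $x'\le x^{\min}$, so $x'\in\mathcal X$. At $x'$, the set $S$ has weight at least $n(T-1)Z^*\ge TZ^*$, and its complement has weight at most $Z^*$. The observation therefore applies. In both cases $F(x')\ge F^*-2/T$, and all weights at $x'$ are at most $nTZ^*$.

Next, for each target with $w_i(x_i')<Z^*/(nT)$, lower its coverage until its weight reaches $Z^*/(nT)$ or its coverage reaches zero. Call the result $x^\circ$. Since $Z\ge Z^*$ on $\mathcal X$, these targets have total probability at most $1/T$ before and after the change. We lose at most another $2/T$. ∎

## 4 ONLINE LEARNING

We first describe the estimator, then the algorithm and its guarantees.

### 4.1 Regression on Attack Times

Let $\mathcal A$ be a finite set of strategies. Suppose that $u_i(y)=\langle\phi(i,y),\theta\rangle$ at all coverage levels used in $\mathcal A$, for known vectors $\phi(i,y)\in\mathbb R^N$. Suppose also that each $x\in\mathcal A$ comes with a pilot distribution $\bar q(x)$, with support $R(x)\subseteq[n]$. Define the centered features and the plug-in Fisher information by
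$$\varphi_j(x)=\phi(j,x_j)-\sum_i\bar q_i(x)\phi(i,x_i),\qquad H(x)=\sum_j\bar q_j(x)\varphi_j(x)\varphi_j(x)^\top .$$
Let $E$ be the sum of the ranges of the matrices $H(x)$. Choose $x^1,\dots,x^{2N}\in\mathcal A$, with repetitions allowed, to maximize the determinant on $E$ of $V=\sum_sH(x^s)$.

Fix a batch parameter $\tau$. Play each $x^s$ until every $j\in R(x^s)$ has been attacked at least $k_{sj}=\lceil\tau\bar q_j(x^s)\rceil$ times. During this batch, run an artificial clock that starts at zero and advances by an independent $\mathrm{Exp}(1)$ amount each round. Let $t_{sj}$ be its reading at the $k_{sj}$-th attack on $j$. With $\psi$ the digamma function, set
$$\widehat\theta=V^\dagger\sum_s\sum_{j\in R(x^s)}\bar q_j(x^s)\,\varphi_j(x^s)\,\big(\psi(k_{sj})-\log t_{sj}\big).\tag{1}$$
For $x\in\mathcal A$, let $\widehat q(x)$ be the distribution on $R(x)$ proportional to $\exp\langle\phi(j,x_j),\widehat\theta\rangle$. The payoff estimate is $\widehat F(x)=\sum_j\widehat q_j(x)r_j(x_j)$.

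### 4.2 Algorithm

Localization returns two numbers $0\le l_i\le p_i\le1$ for each target. Coverage below $l_i$ can be ignored. The pivot $p_i$ is zero or has utility close to $z^*$.

The scale $\lambda_i$ is unknown, so we use a geometric grid around the pivot. For $0<\eta\le1/2$, let $J$ be the least integer with $(1+\eta)^{-J}\le\eta/(1+\lambda)$, and define
$$Y_i(\eta)=\Big(\{l_i,p_i,1\}\cup\{p_i\pm(1+\eta)^{-j}:0\le j\le J\}\Big)\cap[l_i,1].$$
This grid has $O(\eta^{-1}\log((1+\lambda)/\eta))$ points. It partitions $[l_i,1]$ into intervals that we call *cells*.

> **Algorithm 1. LEAD: Localization and Elimination with Attack-Weighted Designs**
>
> **Input:** a resolution $\varepsilon_0\in[1/T,1]$ and a choice of features $\phi$.
>
> 1. Compute $(l_i,p_i)_{i\in[n]}$ by the procedure of Lemma A.1.
> 2. Set $\mathcal P=\mathcal X\cap\prod_iY_i(\varepsilon_0/(GL))$ and $\mathcal A\leftarrow\mathcal P$.
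> 3. For $\varepsilon=1,\frac12,\frac14,\dots$, until $T$ rounds have been played:
>    - Compute $\bar q(x)$ for all $x\in\mathcal A$ by the procedure of Lemma A.3.
>    - Compute $\widehat F$ as in Section 4.1, with $\tau=CL(\varepsilon^{-2}+n/\varepsilon)$.
>    - Set $\mathcal A\leftarrow\{x\in\mathcal A:\widehat F(x)\ge\max_{\mathcal A}\widehat F-2\varepsilon\}$.

A step can be undefined only after a statistical test has failed. In that case the algorithm plays $x=0$ until the end.

### 4.3 Regret Analysis

Suppose each $u_i$ is a linear combination of $D$ known functions. Concatenating the coefficients gives features of dimension $N=nD$. No bounds on the features or the coefficients are needed.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, LEAD with these features and $\varepsilon_0=1/T$ satisfies
$$\mathcal R_T\le C\sqrt{nDTL}+\widetilde O(n^2D+n^3G^6).$$
For affine utilities, the regret is $\widetilde O(\sqrt{nT}+n^3)$.

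*Proof (sketch).* By Proposition 3.1, the set $\mathcal P$ contains an $O(\varepsilon_0)$-optimal strategy. In a phase of accuracy $\varepsilon$, the pilot uses $\widetilde O(n^3G^6/\varepsilon)$ rounds and the regression uses $\widetilde O(N/\varepsilon^2+nN/\varepsilon)$ rounds. Both play only surviving strategies, which are within $8\varepsilon$ of the best strategy in $\mathcal P$. Summing over the phases gives the bound. Appendix A contains the full proof. ∎

### 4.4 Extension to Nonparametric Utilities

Without a parametric model, we take $\phi(i,y)$ to be the indicator vector of the grid point $(i,y)$. This model is exact on $\mathcal P$.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, LEAD with indicator features and $\varepsilon_0=\min\{1,(Gn/T)^{1/3}\}$ satisfies
$$\mathcal R_T=\widetilde O\big((Gn)^{1/3}T^{2/3}+n^3G^6\big).$$

**Remark 4.3.** One can also take $\varepsilon_0=\varepsilon$ and stop after the phase of accuracy $\varepsilon$. The phase lengths in Appendix A show that this finds an $O(\varepsilon)$-optimal strategy from $\widetilde O(Gn/\varepsilon^3+n^3G^6/\varepsilon)$ attacks.

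### 4.5 Regret Lower Bound

**Theorem 4.4.** For every policy, the following hold.

- **(a)** If $T\ge n$, some instance with affine utilities, $G=1$ and $\lambda=6$ has $\mathcal R_T\ge c\sqrt{nT}$.
- **(b)** If $T\ge n$, some instance with $G=5$ and $\lambda=0$ has $\mathcal R_T\ge cn^{1/3}T^{2/3}$.
- **(c)** If $n\ge3$ and $\lambda\ge n^8$, some instance with affine utilities and one resource has $\mathcal R_T\ge c\min\{T,\ n\log\lambda/\log n\}$.

*Proof (sketch).* For (a) and (b), we build instances that share the same optimal payoff. The regret then splits into $n-1$ one-dimensional problems, each observed in an $O(1/n)$ fraction of the rounds. Part (c) is a counting argument. Appendix B contains the full proof. ∎

## 5 CONCLUSION

For long horizons, the minimax regret against a quantal response attacker is $\widetilde\Theta(\sqrt{nT})$ with affine utilities and $\widetilde\Theta(n^{1/3}T^{2/3})$ with nonparametric utilities of bounded slope ratio. The attacker's rationality affects these rates only through logarithms. Three questions remain open: the optimal dependence on $G$, the optimal lower-order term, and whether the rates can be attained in polynomial time under a simple budget constraint.

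## A Proof of Theorems 4.1 and 4.2 (Regret Upper Bounds)

We state four lemmas and derive the theorems from them. The lemmas are proved in Appendix A.1.

A *test* is either a fixed-length block of plays of one strategy or an entire regression step. We choose the constants in the sample sizes so that each test, conditionally on the past, fails with probability at most $T^{-2}$. For fixed-length blocks this follows from Chernoff bounds. A test interrupted by the horizon is completed for the analysis only. At most $T$ tests are started, so all succeed with probability at least $1-1/T$. The lemmas are stated on this event.

**Lemma A.1 (Localization).** Using $O(n^2L^3)$ rounds, one can find $0\le l_i\le p_i\le1$ such that:

- (a) $u_i(p_i)\le z^*+6L$, and $u_i(p_i)\ge z^*-1$ unless $p_i=0$;
- (b) $u_i(l_i)>z^*+L$ unless $l_i=0$;
- (c) $u_i(l_i)\le z^*+13G^2L$ for all but at most one $i$.

Put $\Lambda=CG^2L$ with $C\ge13$ sufficiently large. The cells of the grids $Y_i(1/(6G\Lambda))$ are called *coarse cells*. Their total number is $M=O(nG^3L^2)$. Let $\tilde u_i$ be $u_i$ truncated to $[z^*-2\Lambda,z^*+2\Lambda]$. Let $\tilde w_i$ and $\tilde q$ be the corresponding weights and attack probabilities.

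**Lemma A.2 (Discretization).**

- (a) $\max_{\mathcal P}F\ge F^*-13\varepsilon_0$.
- (b) Each $\tilde u_i$ varies by at most 1 on each coarse cell.
- (c) $|\tilde q_j(x)-q_j(x)|\le ne^{-\Lambda}$ for all $x\in\mathcal P$ and $j\in[n]$.

**Lemma A.3 (Pilot).** Let $\mathcal A\subseteq\mathcal P$ and $1/(2\sqrt T)\le\varepsilon\le1$. Put $a=c\varepsilon/n$ with $c$ sufficiently small. Using $O(M^2nL^2/\varepsilon)$ plays of strategies in $\mathcal A$, one can find for every $x\in\mathcal A$ a distribution $\bar q(x)$ with support $R(x)$ such that
$$\bar q_j(x)\ge a\ \text{ and }\ \bar q_j(x)\asymp q_j(x)\quad\text{for }j\in R(x),\qquad \sum_{j\notin R(x)}q_j(x)\le\varepsilon/2.$$

**Lemma A.4 (Regression).** Given this pilot, the regression step uses between $\varepsilon^{-2}$ and $CN\tau$ rounds, and $|\widehat F-F|\le\varepsilon$ on $\mathcal A$.

A completed phase takes at least $\varepsilon^{-2}$ rounds. Hence every phase that starts has $\varepsilon\ge1/(2\sqrt T)$, and there are $O(L)$ phases.

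By Lemma A.4 and induction, the best strategy in $\mathcal P$ is never eliminated. Moreover, every strategy played in the phase of accuracy $\varepsilon$ is within $8\varepsilon$ of it. Relative to that strategy, the phase therefore costs at most
$$C\big(NL/\varepsilon+nNL+M^2nL^2\big).$$
We sum this over the phases with $\varepsilon\ge\sqrt{NL/T}$. All later rounds together cost at most $8T\sqrt{NL/T}$. Adding the costs of localization, discretization and the failure event gives
$$\mathcal R_T\le C\big(\sqrt{NTL}+\varepsilon_0T+nNL^2+n^3G^6L^7\big).\tag{2}$$

Theorem 4.1 follows with $N=nD$ and $\varepsilon_0=1/T$.

Theorem 4.2 is trivial if $Gn\ge T$. Otherwise $N=O(nGL^2/\varepsilon_0)$, so the first two terms of (2) are $\widetilde O((Gn)^{1/3}T^{2/3})$. The third is $\widetilde O(G^{2/3}n^{5/3}T^{1/3})$. Up to logarithms, this is the geometric mean of $(Gn)^{1/3}T^{2/3}$ and $Gn^3$, so it is bounded by their sum. ∎

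### A.1 Proofs for Technical Lemmas

#### Proof of Lemma A.1

*Step 1: a list containing a strategy with small $Z$.* Start with $K=\mathcal X$ and repeat the following $\lceil3nL\rceil$ times. Play the centroid $x$ of $K$ for $CnL$ rounds, and let $i$ be the most frequently attacked target. The test succeeds if $q_i(x)\ge1/(2n)$. Replace $K$ by $K\cap\{x':x'_i\ge x_i\}$.

Grünbaum's theorem states that a halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume. Thus the final $K$ has volume less than $e^{-nL}\operatorname{vol}(\mathcal X)$.

Let $\gamma=1/(G(1+\lambda))$ and $\mathcal X'=(1-\gamma)x^{\min}+\gamma\mathcal X$. This set lies in $\mathcal X$ and has volume at least $e^{-nL}\operatorname{vol}(\mathcal X)$. Every $x'\in\mathcal X'$ satisfies $w_i(x_i')\le eZ^*$ for all $i$.

If a queried $x$ has $Z(x)>2enZ^*$, then its selected target has $w_i(x_i)>eZ^*$. By monotonicity, the cut then removes no point of $\mathcal X'$. The volume bounds show that some cut does remove a point of $\mathcal X'$. Hence some queried strategy has $Z\le2enZ^*$.

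*Step 2: selecting from the list.* Values of $Z$ are not observed, but they can be compared. For each pair $x,x'$ in the list, play the coordinatewise minimum $x\wedge x'$ for $CL$ rounds. Let $S=\{i:x_i\le x_i'\}$. Declare $x'$ the winner if at least half of the attacks fall in $S$, and declare $x$ the winner otherwise.

The test succeeds if the set selected by this majority vote, $S$ or its complement, has probability at least $1/3$. If $x'$ wins, then
$$Z(x)\ge\sum_{i\in S}w_i(x_i)\ge \tfrac13Z(x\wedge x')\ge\tfrac13Z(x').$$
The other case is symmetric, so $Z(\text{winner})\le3Z(\text{loser})$.

Let $x^0$ have the most wins. It beats every other strategy directly or through one intermediate strategy, since a counterexample would have more wins (see Ajtai et al., 2009). Therefore
$$Z^*\le Z(x^0)\le18enZ^*\le49nZ^*.$$

*Step 3: pivots and lower limits.* For each $i$, put
$$A_i=\sum_{j\ne i}w_j(x_j^0),\qquad g_i(y)=u_i(y)-\log A_i.$$
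For $y\le x_i^0$, replacing $x_i^0$ by $y$ gives a feasible strategy under which an attack on $i$ has log-odds $g_i(y)$. With $CL$ plays, we estimate the truncation of $g_i(y)$ to $[0,6]$ within $0.1$.

If the estimate at $x_i^0$ exceeds 1, then $q_i(x^0)>1/2$. This happens for at most one target. For that target set $p_i=x_i^0$ and $l_i=0$. Claims (a) and (b) hold, and it is the exception in (c).

Every other target has $g_i(x_i^0)\le1.1$, and so $Z^*/5\le A_i\le49nZ^*$. If its estimate at 0 is at most 5, set $p_i=l_i=0$. Then $u_i(0)\le z^*+\log(49n)+5.1\le z^*+6L$, and all three claims hold.

In the remaining case, $g_i(0)>4.9$. For each level $b\in\{2,4\}$, bisect $[0,x_i^0]$. Maintain $g_i\ge b-0.1$ at the left endpoint and $g_i\le b+0.1$ at the right endpoint. After $O(L)$ steps, this gives points $p_i'<p_i$ with
$$|g_i(p_i)-2|\le\tfrac14,\qquad|g_i(p_i')-4|\le\tfrac14.$$
In particular, $z^*\le u_i(p_i)\le z^*+6L$, which is (a).

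Let $h=p_i-p_i'$. Assumption 2.2 gives $G(1+\lambda_i)h\ge1$ and $\lambda_ih\le3$. Set $l_i=\max\{0,p_i-2GLh\}$. Then
$$u_i(l_i)-u_i(p_i)\le G(1+\lambda_i)\min\{1,2GLh\}\le G+6G^2L,$$
which proves (c). If $l_i>0$, then $2GLh<1$, and
$$u_i(l_i)-u_i(p_i)\ge 2GLh(1+\lambda_i)-2GLh\ge2L-1>L,$$
which proves (b).

The three steps use $O(n^2L^2)$, $O(n^2L^3)$ and $O(nL^2)$ rounds, respectively. ∎

#### Proof of Lemma A.2

Any two points $y,y'$ in the closure of a cell of $Y_i(\eta)$ satisfy
$$|y-y'|\le\eta\big(|y-p_i|+1/(1+\lambda)\big)\le2\eta.$$
Using both sides of Assumption 2.2, we obtain
$$|u_i(y)-u_i(y')|\le G\eta\big(2+\lambda_i|y-p_i|\big)\le G\eta\big(2+|u_i(y)-u_i(p_i)|\big).$$
Suppose that $|u_i(y)-z^*|\le W$. Then Lemma A.1(a) gives $|u_i(y)-u_i(p_i)|\le W+6L$. When $p_i=0$, this uses $u_i(y)\le u_i(0)$. Therefore
$$|u_i(y)-u_i(y')|\le G\eta(W+7L).\tag{3}$$

(a) By Lemma A.1(b), the strategy of Proposition 3.1 satisfies $x^\circ\ge l$. Round it down to the grids with $\eta=\varepsilon_0/(GL)$. The result lies in $\mathcal P$, and zero coordinates do not move. By (3) with $W=L$, each utility rises by at most $8\varepsilon_0$. Every attack probability is thus multiplied by at least $e^{-8\varepsilon_0}$, so the attack law moves by at most $8\varepsilon_0$ in total variation. Each $r_i$ falls by at most $2\eta\le\varepsilon_0$. Finally, $4/T\le4\varepsilon_0$.

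(b) If a coarse cell contains a point with $|u_i(y)-z^*|\le2\Lambda$, then (3) bounds the variation of $u_i$ on it by $2(2\Lambda+7L)/(6\Lambda)\le1$. Otherwise $\tilde u_i$ is constant on the cell, by continuity.

(c) By Lemma A.1(c), all weights at $x\in\mathcal P$ except possibly one are at most $e^\Lambda Z^*$. If that one exceeds $e^{2\Lambda}Z^*$, both $q$ and $\tilde q$ give its target probability at least $1-ne^{-\Lambda}$. Otherwise truncation only raises weights, by at most $ne^{-2\Lambda}Z(x)$ in total. The claim follows in both cases. ∎

#### Proof of Lemma A.3

*The procedure.* Put $C_0=256$. We keep at most one record $(\rho,\beta)$ for each ordered pair of coarse cells, starting with none.

For a strategy $x$ and a target $i$, consider the $n-1$ pairs (cell of $x_i$, cell of $x_j$) with $j\neq i$. Say that $i$ *certifies* $x$ if these pairs all have records $(\rho_j,\beta_j)$ and
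$$\beta_j\le16C_0\,a\,s\quad\text{for all }j\ne i,\qquad\text{where } s=1+\sum_{j\ne i}\rho_j.$$

While some $x\in\mathcal A$ is uncertified, play it for $CL/a$ rounds. Let $f_j$ be the empirical attack frequencies, and let $i$ maximize $f_i$. For each $j\neq i$, form
$$\rho=\frac{f_j+a}{f_i},\qquad\beta=\frac a{f_i}.$$
Store these for the pair (cell of $x_i$, cell of $x_j$) if that pair has no record, or if the new $\beta$ is at most half of the old one.

*Accuracy of the records.* The test succeeds if $f_j+a$ and $q_j+a$ are within a factor 2 for every $j$. Since $a\ge c/(2n\sqrt T)$, a large enough constant in $\Lambda$ ensures $ne^{-\Lambda}\le a$. By Lemma A.2(c), $f_j+a$ and $\tilde q_j+a$ are then within a factor 4.

For small $c$ we have $f_i\ge1/n\ge8a$, so $f_i$ and $\tilde q_i$ are within a factor 8. By Lemma A.2(b), moving within the two cells changes $\tilde w_j/\tilde w_i$ by a factor at most $e^2<8$. Thus, at every strategy that uses this pair of cells,
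$$\rho/C_0\le\tilde w_j/\tilde w_i+\beta\le C_0\rho.\tag{4}$$
In particular, whenever all $n-1$ records for $(x,i)$ exist,
$$1/\tilde q_i(x)=1+\sum_{j\ne i}\tilde w_j/\tilde w_i\le C_0s.\tag{5}$$

*Length.* Every test writes a record. Indeed, its most attacked target $i$ did not certify $x$ beforehand. So either a record was missing, or by (5) some record had
$$\beta_j>16C_0as\ge16a/\tilde q_i\ge2a/f_i.$$
All values of $\beta$ lie in $[a,na]$, so each pair is written at most $1+\log_2n$ times. There are therefore $O(M^2L)$ tests, each of length $O(nL/\varepsilon)$.

*Output.* When the loop ends, let $i$ certify $x$. By (4),
$$s\le C_0/\tilde q_i+16C_0^2\,na\,s.$$
For small $c$, this and (5) give $s\asymp1/\tilde q_i$. Define $\pi_i=1/s$ and $\pi_j=\rho_j/s$ for $j\neq i$. By (4), $\pi_j\asymp\tilde q_j+\beta_j/s$, where $\beta_j/s\le16C_0a$. Hence $\pi_j+a$ and $q_j(x)+a$ are within a factor $C_1$ for every $j$. The constant $C_1\ge1$ does not grow as $c$ decreases.

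Let $R(x)=\{j:\pi_j\ge2C_1a\}$. On this set, $\pi_j$ and $q_j(x)$ are within a factor $2C_1$. Off it, $q_j(x)\le3C_1^2a$. For small $c$, the complement of $R(x)$ thus has $q$-probability at most $\varepsilon/2$ and $\pi$-probability at most $1/2$. Take $\bar q(x)$ to be $\pi$ conditioned on $R(x)$. ∎

#### Proof of Lemma A.4

Condition on everything that precedes the regression step.

*Step 1: the design.* We claim that
$$\operatorname{tr}\big(V^\dagger H(x)\big)\le1\quad\text{for all }x\in\mathcal A.\tag{6}$$
We use the exchange argument for volumetric spanners (see Bhaskara et al., 2023). The claim is trivial if $E=\{0\}$. Otherwise we work on $E$. Some $N$ of the ranges span $E$, so the maximal determinant is positive.

For $V_+=V+H(x)$ we have $\det V_+\ge(1+\operatorname{tr}(V^{-1}H(x)))\det V$. Over the $2N+1$ summands $H$ of $V_+$, the numbers $\operatorname{tr}(V_+^{-1}H)$ add up to $\dim E\le N$. One of them is therefore less than $1/2$. Removing that summand leaves determinant at least $(1-\operatorname{tr}(V_+^{-1}H))\det V_+\ge\frac12\det V_+$. Maximality of $\det V$ gives (6).

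*Step 2: the observations.* A batch takes at least $\sum_jk_{sj}\ge\tau$ rounds. We have $q_j\asymp\bar q_j$ on $R(x^s)$. Also, $\tau\bar q_j\ge\tau a$ exceeds any prescribed multiple of $L$ once the constant in $\tau$ is large. By a Chernoff bound, a batch exceeds $C\tau$ rounds with probability at most $T^{-3}/2$. It suffices to apply this bound to the at most $T$ batches that start before the horizon.

In artificial time, the attacks on different targets form independent Poisson processes with rates $q_j(x^s)$. Hence the variables $q_j(x^s)t_{sj}$ are independent, with laws $\mathrm{Gamma}(k_{sj},1)$. This gives
$$\psi(k_{sj})-\log t_{sj}=\langle\phi(j,x_j^s),\theta\rangle-\log Z(x^s)+\xi_{sj},$$
where the errors $\xi_{sj}=\psi(k_{sj})-\log(q_j(x^s)t_{sj})$ are independent. For $k=k_{sj}\ge2$ and $|z|\le k/2$,
$$\log\mathbb Ee^{z\xi_{sj}}=z\psi(k)+\log\Gamma(k-z)-\log\Gamma(k)\le\tfrac12z^2\psi'(k/2)\le\frac{2z^2}k.\tag{7}$$
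Here we used that $\psi'$ is decreasing and that $\psi'(y)\le2/y$ for $y\ge1$.

*Step 3: pairs of targets.* Since $\sum_j\bar q_j\varphi_j=0$, the terms $\log Z(x^s)$ cancel in (1). For every $v\in E$,
$$\langle v,\widehat\theta-\theta\rangle=\sum_{s,j}b_{sj}\xi_{sj},\qquad b_{sj}=\bar q_j(x^s)\,v^\top V^\dagger\varphi_j(x^s).$$
Put $\sigma^2=\|v\|_{V^\dagger}^2/\tau$. Since $k_{sj}\ge\tau\bar q_j(x^s)$, we have $\sum b_{sj}^2/k_{sj}\le\sigma^2$. In particular, $|b_{sj}|\le\sigma\sqrt{k_{sj}}$.

If $v\neq0$ and every $k_{sj}$ is at least $4\ell$, we may apply (7) with $z=\pm b_{sj}\sqrt\ell/\sigma$. Markov's inequality yields
$$\Pr\big(|\langle v,\widehat\theta-\theta\rangle|>3\sigma\sqrt\ell\big)\le2e^{-\ell}.$$

Apply this to every vector $v=\phi(i,x_i)-\phi(j,x_j)$ with $x\in\mathcal A$ and $i,j\in R(x)$. Each lies in the range of $H(x)$. Each is determined by two grid points, so there are at most $e^{CL}$ distinct vectors, however large $\mathcal A$ is. Take $\ell=CL$ large enough that the total failure probability is at most $T^{-2}/2$. Then all these vectors satisfy
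$$\langle v,\widehat\theta-\theta\rangle^2\le\frac{CL}{\tau}\|v\|^2_{V^\dagger}.\tag{8}$$

*Step 4: payoffs.* Fix $x\in\mathcal A$ and put $\delta_j=\langle\varphi_j(x),\widehat\theta-\theta\rangle$. These numbers have $\bar q$-mean zero. By (8) and (6),
$$\sum_j\bar q_j\delta_j^2=\frac12\sum_{i,j}\bar q_i\bar q_j(\delta_i-\delta_j)^2\le\frac{CL}\tau\operatorname{tr}\big(V^\dagger H(x)\big)\le\frac{CL}\tau.$$
Since $\bar q_j\ge a$, the choice of $\tau$ also gives $|\delta_j|\le1$ on $R(x)$.

Let $q'$ be $q(x)$ conditioned on $R(x)$. Then $q'_j\le C\bar q_j$, and $\widehat q_j$ is proportional to $q'_je^{\delta_j}$. Therefore
$$\|\widehat q-q'\|_1\le2\sum_jq_j'\,|e^{\delta_j}-1|\le C\sum_j\bar q_j|\delta_j|\le C\sqrt{L/\tau}\le\varepsilon/2.$$
Replacing $q'$ by $q(x)$ changes the payoff by at most $\varepsilon/2$, by Lemma A.3. ∎

## B Proof of Theorem 4.4 (Regret Lower Bounds)

### B.1 Instances with a Common Optimal Payoff

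For (a) and (b), take $\mathcal X=[0,1]^n$ and $k=n-1$. Target $n$ has $u_n=r_n=0$. Each target $i\le k$ has $r_i(y)=y$ and $w_i=\omega_i/k$, where
$$0<\omega_i\le20,\qquad\max_y\,(y-\tfrac14)\omega_i(y)=\tfrac14.$$
This normalization makes $1/4$ the solution of the scalar fixed-point equation for logit pricing (Wang, 2012; Erginbas et al., 2025). Explicitly, put $\operatorname{gap}_i(y)=\frac14-(y-\frac14)\omega_i(y)\ge0$. Then
$$\frac14-F(x)=\frac1{kZ(x)}\sum_{i\le k}\operatorname{gap}_i(x_i)\ge\frac1{21k}\sum_{i\le k}\operatorname{gap}_i(x_i).\tag{9}$$
In particular, $F^*=1/4$.

Changing one utility $u_i(x_i)$ by $\Delta$, with $|\Delta|\le5$, changes the attack law by a KL divergence of
$$\log\big(1+q_i(e^\Delta-1)\big)-q_i\Delta\le Cq_i\Delta^2\le C\Delta^2/k.\tag{10}$$
Below we use the chain rule for KL divergence and Pinsker's inequality. We also use the Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Chapters 14–15).

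### B.2 Affine Utilities

The argument uses a nearly uninformative action, as in Broder and Rusmevichientong (2012). Let $\delta=\frac12(k/T)^{1/4}$ and write $s=4y-1\in[-1,3]$. For each $i\le k$, independently draw $\beta_i$ uniformly from $\{1-\delta,1+\delta\}$ and set
$$\omega_i(y)=\beta_ie^{1-\beta_is}.$$
These functions meet the requirements of Section B.1. The utilities are affine, with slopes in $[-6,0]$. Since $\beta_is$ stays in a fixed compact interval,
$$\operatorname{gap}_i(y)=\tfrac14\big(1-\beta_ise^{1-\beta_is}\big)\ge c(\beta_is-1)^2.$$

Fix $i$ and the other $\beta_j$. Let $P_\pm$ be the laws of the interaction for $\beta_i=1\pm\delta$. Put $s_t=4x_{t,i}-1$ and $S_\pm=\sum_t((1\pm\delta)s_t-1)^2$. On every trajectory,
$$S_++S_-=2\sum_t\big((s_t-1)^2+\delta^2s_t^2\big)\ge\delta^2T.$$

The two utilities differ by $\log\frac{1+\delta}{1-\delta}-2\delta s=2\delta(1-s)+O(\delta^3)$. Also, $|1-s|\le|(1+\delta)s-1|+3\delta$. Hence (10) gives
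$$\mathrm{KL}(P_+\|P_-)\le\frac{C\delta^2}k\big(\mathbb E_+S_++\delta^2T\big).$$
Either $\mathbb E_+S_+\ge\delta^2T$, or this divergence is at most a universal constant. In the second case, apply the Bretagnolle–Huber inequality to the event $\{S_+\ge\delta^2T/2\}$. In both cases,
$$\mathbb E_+S_++\mathbb E_-S_-\ge c\delta^2T.$$
Averaging over the other $\beta_j$ and summing over $i$ in (9), the average regret is at least $c\delta^2T\ge c\sqrt{nT}$. This proves (a). ∎

### B.3 Nonparametric Utilities

We hide a bump in an equal-revenue curve, following Kleinberg and Leighton (2003). Let $\omega^0(y)=1/\max\{1,4y-1\}$. Split $[\frac12,1]$ into $J$ equal intervals $I_1,\dots,I_J$, and put $h=1/(4J)$. Let $\chi_j$ be the tent function supported on $I_j$, with slopes $\pm1$ and height $h$.

For each $i\le k$, independently draw $j$ uniformly from $[J]$ and set
$$\omega_i=\omega^0e^{\chi_j-h}.$$
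On $[\frac12,1]$ the slope of $\log\omega^0$ lies in $[-4,-\frac43]$. Thus $u_i$ is nonincreasing and 5-Lipschitz. The requirements of Section B.1 hold, and $\operatorname{gap}_i\ge(1-e^{-h})/4\ge h/8$ outside $I_j$.

Fix $i$ and the other targets. Let $P_j$ be the law with the bump in $I_j$, and let $P_0$ be the law with $\omega_i=\omega^0e^{-h}$. Let $T_j$ count the rounds with $x_{t,i}\in I_j$. By (10), $\mathrm{KL}(P_0\|P_j)\le Ch^2\,\mathbb E_0T_j/k$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_j\mathbb E_jT_j\le\frac TJ+T\sqrt{\frac{Ch^2T}{kJ}}.$$
For $J=\lceil C'(T/k)^{1/3}\rceil$ with $C'$ large, the right side is at most $T/2$. By (9), the average regret is at least $chT\ge cn^{1/3}T^{2/3}$. This proves (b). ∎

### B.4 Dependence on the Rationality

The counting argument parallels the query lower bound of Haghtalab et al. (2022). Let $\mathcal X=\{x\ge0:\sum_ix_i\le1\}$, $u_n=0$ and $r_n=1$. For $i<n$, let
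$$r_i=0,\qquad u_i(y)=\lambda(b_i-y)-\log(10n),$$
where $b_i\ge0$ and $\sum_{i<n}b_i=1$. The strategy $(b,0)$ shows that $F^*>0.9$.

Put $\gamma=\log(10n)/\lambda$. If $F(x)>1/2$, then $x_i>b_i-\gamma$ for all $i<n$. The budget constraint then forces $|x_i-b_i|<n\gamma$ for all $i<n$.

Let $b_1,\dots,b_{n-2}$ range over the multiples of $2n\gamma$ in $[0,1/n]$, and let $b_{n-1}$ complete the sum. Any one strategy has payoff above $1/2$ for at most one of these vectors. Since $\lambda\ge n^8$, the number of vectors is at least
$$\left(\frac{\lambda}{2n^2\log(10n)}\right)^{n-2}\ge\lambda^{(n-2)/2}\ge n^t,\qquad\text{where } t=\min\left\{T,\left\lfloor\frac{(n-2)\log\lambda}{2\log n}\right\rfloor\right\}.$$

Fix the internal randomness of the policy. Across all possible histories, it uses at most $1+n+\dots+n^{t-1}\le n^t/2$ distinct strategies in the first $t$ rounds. For at least half of the vectors $b$, each of those rounds therefore has regret at least $0.4$. Averaging over $b$ and the internal randomness gives regret at least $t/5$. This proves (c). ∎
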